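# A Short Proof of the Guarantees for Fairness through Distributional Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Taturyan, Laclau and Clémençon learn a fair mixture of predictors by constraining the mean squared distance between a prediction rate and a target, over random group proportions. Their main theorem gives finite-sample guarantees for the constraint, the unfairness, uniform deployment and the risk. We give a short proof of it. If the group proportion has mean $\mu$ and standard deviation $\sigma$, the square root of the constraint is the distance to the target at the single complex proportion $\mu+\mathrm i\sigma$. Sampling the proportions only moves this point. All errors then add up in one two-sided comparison, which yields the four guarantees. The only concentration result used is Hoeffding's inequality. No constant gets worse, and the $m^{-3/4}$ term in the unfairness and deployment bounds improves to $m^{-3/2}$, where $m$ is the number of sampled proportions.

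## 1 Introduction

Group fairness criteria, such as demographic parity and equal opportunity, compare a prediction rate across two protected groups. Taturyan, Laclau and Clémençon [1] interpret them as stability properties. In a population where one group has proportion $\pi$, the prediction rate is affine in $\pi$, and its absolute slope is the unfairness gap. They keep this rate near a target, in mean square over $\pi$, by solving a second-order cone program over mixtures of predictors.

Their main result [1, Theorem 1] gives four guarantees for this program. Its proof [1, Appendix C.2] consists of seven lemmas, three theorems and a corollary. It passes between the empirical and population constraints twice, once in each direction, each time expanding a square and bounding a quadrature error. In this note we first remove the average over $\pi$. A single use of the triangle inequality then handles both directions.

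**Contributions.** After recalling the setting (Section 2), we write the constraint as an evaluation at one complex point and bound the displacement of that point under sampling (Section 3). We deduce the theorem of [1] with equal or better constants (Section 4). The unfairness and deployment bounds come from the real and imaginary parts of one number. The argument needs no separate reverse feasibility lemma, no optimal value function and no Bernstein inequality. Complete proofs are in the Supplementary Material, and they invoke no result of [1].

**Related works.** We retain three standard devices also used in [1]: a union bound over the dictionary, Hoeffding's inequality across strata, and interpolation towards a strictly feasible point. Stratified quadrature with one point per stratum goes back to Haber [3]; see Kunsch and Rudolf [4] for high-probability rates. Rigollet and Tong [5] used strict feasibility to bound the risk of convex mixtures under an empirical constraint, and Oliveira and Thompson [6] treat general stochastic constraints. The authors of [1] state an analogous theorem for ranking in [2], again with the exponent $3/4$.

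Encoding location and scale as one complex number is familiar from McCullagh's work on Cauchy models [7]. The distance between two of our complex points is the one-dimensional case of Gelbrich's lower bound on the Wasserstein distance [8]. The Lipschitz dependence of a root mean squared error on the underlying law is well known in Wasserstein robust regression [9]. What we add is the use of this representation to shorten and sharpen the analysis of [1].

**Notation.** The probability simplex of $\mathbb R^K$ is $\Delta_K$, and $\mathrm i$ is the imaginary unit. A real affine function is extended to $\mathbb C$ by the same formula.

## 2 Background and preliminaries

### 2.1 Problem formulation

Let $Z=(X,G,Y)$ consist of features, a binary sensitive attribute and a label. A *predictor* is a measurable function of $X$ with values in $[0,1]$. Fix $\underline\pi\in(0,1/2)$, and let $\Pi$ be uniform on $I=[\underline\pi,1-\underline\pi]$. This interval has length $b=1-2\underline\pi$, so $\Pi$ has mean $\mu=1/2$ and standard deviation $\sigma=b/\sqrt{12}$. The *prediction rate* at $\pi\in I$ is
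$$\Phi(h;\pi)=\mathbb E[w_\pi(Z)\,\phi_h(Z)],$$
where $w_\pi$ is a known weight and $\phi_h$ is linear in $h$. The first assumption collects the properties that [1] records in its definition of $\Phi$ and its three Claims.

**Assumption 1 (Prediction rates).** There are constants $W,B$ such that, for every predictor $h$ and every $\pi\in I$,
$$0\le w_\pi\le W,\qquad 0\le\phi_h\le1,\qquad \mathbb E\,\phi_h(Z)\le B\,\mathbb E\,h(X).$$
Moreover, $\Phi(h;\cdot)$ extends to an affine map from $[0,1]$ to $[0,1]$.

The *unfairness* $\mathcal U(h)$ is the absolute slope of this map. In particular, $\mathcal U(h)\le1$.

**Example.** Let $A_g=\{G=g\}$ for demographic parity, and $A_g=\{G=g,Y=1\}$ for equal opportunity. Take $\phi_h=h(X)$ and $w_\pi=(1-\pi)\mathbf 1_{A_0}/\mathbb P(A_0)+\pi\mathbf 1_{A_1}/\mathbb P(A_1)$. Then Assumption 1 holds with $B=1$, and $\mathcal U(h)=|\mathbb E[h(X)\mid A_1]-\mathbb E[h(X)\mid A_0]|$.

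**Convex mixtures.** Let $\eta_1,\dots,\eta_K$ be predictors, and let $\hat\eta_1,\dots,\hat\eta_K$ be predictors that estimate them from a first sample of size $N$. We condition on both dictionaries throughout. For $\alpha\in\Delta_K$, put $\eta_\alpha=\sum_k\alpha_k\eta_k$ and $\hat\eta_\alpha=\sum_k\alpha_k\hat\eta_k$. With $R(h)=\mathbb E\,\ell(h(X),Y)$, the linearized risks are $\overline R(\eta_\alpha)=\sum_k\alpha_kR(\eta_k)$ and $\overline R(\hat\eta_\alpha)=\sum_k\alpha_kR(\hat\eta_k)$.

**Assumption 2 (Loss and regression rates).** The loss $\ell$ takes values in $[0,1]$ and is $L$-Lipschitz in its first argument. For every $k$, $\mathbb E|\hat\eta_k(X)-\eta_k(X)|\le\rho_N$.

Given a target $t\in[0,1]$ and a budget $\delta>0$, define
$$\mathcal C(h)=\mathbb E_{\pi\sim\Pi}\big[(\Phi(h;\pi)-t)^2\big]\in[0,1].$$

**Assumption 3 (Strict feasibility).** Some $\alpha^0\in\Delta_K$ satisfies $\mathcal C_0:=\mathcal C(\eta_{\alpha^0})<\delta$.

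Let $\alpha^\star$ minimize $\overline R(\eta_\alpha)$ over $\Delta_K$ subject to $\mathcal C(\eta_\alpha)\le\delta$.

### 2.2 Empirical problem

We use the sampling scheme analysed in [1, Appendix C.2]. Split $I$ into intervals $I_1,\dots,I_m$ of equal length, and draw $\pi_j$ uniformly from $I_j$. Let $Z_1,\dots,Z_n$ be copies of $Z$. All these variables are independent of each other and of the dictionaries. Set
$$\hat\Phi(h;\pi)=\frac1n\sum_{l=1}^n w_\pi(Z_l)\phi_h(Z_l),\qquad \hat{\mathcal C}(h)=\frac1m\sum_{j=1}^m\big(\hat\Phi(h;\pi_j)-t\big)^2,$$
and $\hat R(\alpha)=\sum_k\alpha_k\,\frac1n\sum_l\ell(\hat\eta_k(X_l),Y_l)$. The learning procedure is
$$\hat\alpha\in\operatorname*{argmin}_{\alpha\in\Delta_K}\big\{\hat R(\alpha):\ \hat{\mathcal C}(\hat\eta_\alpha)\le\delta\big\}.\tag{SOCP}$$

**Error terms.** For $a_n,a_m,a_R\in(0,1)$, let
$$\delta_n=W\sqrt{\frac{\log(2Km/a_n)}{2n}},\qquad \delta_R=\sqrt{\frac{\log(2K/a_R)}{2n}},\qquad \delta_N=BW\rho_N,$$
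$$\delta_m=\frac{(3+b)\,b}{m^{3/2}}\sqrt{2\log(4/a_m)},\qquad \varepsilon_m=\sqrt{1+\delta_m}-1 .$$
The terms $\delta_R$, $\delta_N$ and $\delta_m$ are exactly those of [1], since $3+b=2(2-\underline\pi)$. Our $\delta_n$ is less than half of the one used there. Because $2\varepsilon_m+\varepsilon_m^2=\delta_m$, we have $\varepsilon_m\le\min\{\delta_m/2,\sqrt{\delta_m}\}$ and
$$x+\varepsilon_m\le\sqrt{x^2+\delta_m}\qquad\text{for all }x\in[0,1].\tag{1}$$

## 3 From a law of perturbations to a single proportion

**Definition 1 (Complex proportion).** If a probability measure $\nu$ on $I$ has mean $\mu_\nu$ and standard deviation $\sigma_\nu$, its *complex proportion* is $\zeta_\nu=\mu_\nu+\mathrm i\sigma_\nu$.

**Proposition 1 (One-point formula).** Every real affine function $f$ satisfies $\|f\|_{L^2(\nu)}=|f(\zeta_\nu)|$.

Write $\zeta=\mu+\mathrm i\sigma$ for the complex proportion of $\Pi$. Proposition 1 gives
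$$\sqrt{\mathcal C(h)}=|\Phi(h;\zeta)-t| .$$
The real part of $\Phi(h;\zeta)-t$ is the offset of the mean rate from the target. Its imaginary part is $\pm\sigma\,\mathcal U(h)$.

Let $\hat\Pi$ be the empirical measure of $\pi_1,\dots,\pi_m$, with complex proportion $\hat\zeta=\hat\mu+\mathrm i\hat\sigma$. Replacing $\Pi$ by $\hat\Pi$ amounts to replacing $\zeta$ by $\hat\zeta$, for all predictors at once.

**Lemma 1 (Displacement).** With probability at least $1-a_m$, we have $|\hat\zeta-\zeta|\le\varepsilon_m$.

## 4 Convergence rates

Sampling the data, sampling the proportions and estimating the dictionary each change the square root of the constraint by an additive error.

**Proposition 2 (Two-sided comparison).** With probability at least $1-a_n-a_m$, for all $\alpha\in\Delta_K$,
$$\Big|\sqrt{\hat{\mathcal C}(\hat\eta_\alpha)}-\sqrt{\mathcal C(\hat\eta_\alpha)}\Big|\le\delta_n+\varepsilon_m,\qquad \Big|\sqrt{\mathcal C(\hat\eta_\alpha)}-\sqrt{\mathcal C(\eta_\alpha)}\Big|\le\delta_N.\tag{2}$$

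One direction of (2) gives the first three guarantees below, and the other gives the fourth.

**Theorem 1.** Let Assumptions 1–3 hold, and put $r=\sqrt\delta+\delta_n+\varepsilon_m$. With probability at least $1-a_n-a_m$, every $\alpha$ feasible for (SOCP) satisfies the following.

1. *Constraint.* $\mathcal C(\hat\eta_\alpha)\le(\sqrt\delta+\delta_n)^2+\delta_m$.
2. *Unfairness.* $\mathcal U(\hat\eta_\alpha)\le r/\sigma$.
3. *Uniform deployment.* $|\Phi(\hat\eta_\alpha;\pi')-t|\le r\,\big(1+|\pi'-\mu|/\sigma\big)$ for all $\pi'\in[0,1]$.

Suppose also that $n,m,N$ are large enough that
$$\sqrt{\mathcal C_0+\delta_m}+\delta_n+\delta_N\le\sqrt\delta.\tag{3}$$
Then, with probability at least $1-a_n-a_m-a_R$, statements 1–3 hold, (SOCP) is feasible, and each of its solutions satisfies the following.

4. *Risk.* With $C=\big(\overline R(\eta_{\alpha^0})-\overline R(\eta_{\alpha^\star})\big)/(\delta-\mathcal C_0)$,
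$$\overline R(\hat\eta_{\hat\alpha})-\overline R(\eta_{\alpha^\star})\le L\rho_N+C\big(2\sqrt\delta\,(\delta_n+\delta_N)+\delta_m\big)+2\delta_R .$$

To obtain the formal bounds of [1], enlarge $\delta_n$, replace $\varepsilon_m$ by $\sqrt{\delta_m}$, and add $C(\delta_n+\delta_N)^2$ to the risk bound. Each of these changes weakens the result.

Since $\varepsilon_m\le\delta_m/2$, the perturbation error in statements 2 and 3 is of order $m^{-3/2}$, uniformly in $\delta$ and $n$. For instance, take $m=60$ and $\underline\pi=0.05$, as in one experiment of [1], and $a_m=0.05$. The term $\sqrt{\delta_m}/\sigma\approx0.58$ in the unfairness bound becomes $\varepsilon_m/\sigma\approx0.043$.

**Remark 1 (On the sample-size condition).** The proof of the risk bound in [1] assumes (3), in the form $\mathcal C_0<(\sqrt\delta-\delta_n-\delta_N)^2-\delta_m$. The formal statement there displays only the version with $0$ in place of $\mathcal C_0$. Appendix C shows that this weaker condition does not suffice for the explicit constant $C$. It also shows that the bound with *some* finite constant, as stated in [1, Theorem 1], needs no sample-size condition.

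## 5 Conclusion and perspectives

The constraint depends on the law of the group proportion only through one point of the plane, and the guarantees follow from the triangle inequality once that point is controlled. This also suggests a simpler algorithm. The two Gauss–Legendre nodes $\mu\pm\sigma$ give $\hat\zeta=\zeta$ exactly. If they replace the random nodes, the same proof gives Theorem 1 with $m=2$ and $\delta_m=\varepsilon_m=a_m=0$. As in [1], the risk guarantee concerns the linearized risk, and a comparison with the best mixture for the true risk is not addressed here.

## Organization of the Supplementary Material

- Appendices A and B contain the entire proof of Theorem 1.
- Appendix C justifies Remark 1 and is not used in that proof.

## A Proofs for Section 3

We use Hoeffding's inequality [10, Theorem 2] in the following form. If $\xi_1,\dots,\xi_q$ are independent and $\xi_j$ takes values in an interval of length $c_j$, then, with probability at least $1-a$,
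$$\Big|\sum_j(\xi_j-\mathbb E\xi_j)\Big|\le\sqrt{\tfrac12\log(2/a)\sum_jc_j^2}.\tag{H}$$

*Proof of Proposition 1.* If $f$ has slope $\gamma$, then $f(\zeta_\nu)=f(\mu_\nu)+\mathrm i\gamma\sigma_\nu$. Hence $|f(\zeta_\nu)|^2=(\mathbb E_\nu f)^2+\operatorname{Var}_\nu f=\mathbb E_\nu f^2$. ∎

*Proof of Lemma 1.* Let $d=|\hat\zeta-\zeta|$ and
$$S=\frac1m\sum_{j=1}^m(\pi_j-\zeta)^2=(\hat\mu-\zeta)^2+\hat\sigma^2=(\hat\mu+\mathrm i\hat\sigma-\zeta)(\hat\mu-\mathrm i\hat\sigma-\zeta).$$
The first factor has modulus $d$. The second has modulus $\sqrt{(\hat\mu-\mu)^2+(\hat\sigma+\sigma)^2}\ge\max\{\sigma,d\}$. Thus $\sigma d\le|S|$ and $d^2\le|S|$.

The strata have equal length, so $\mathbb ES=\mathbb E_\Pi(\pi-\zeta)^2=(\mu-\zeta)^2+\sigma^2=0$. Let $g$ be the real or the imaginary part of $\pi\mapsto(\pi-\zeta)^2$. Its derivative is $2(\pi-\mu)$ or $-2\sigma$, and in both cases $\int_I(g')^2=4b\sigma^2$. The variable $g(\pi_j)$ lies in an interval of length $c_j=\int_{I_j}|g'|$, and Cauchy–Schwarz gives $\sum_jc_j^2\le(b/m)\cdot4b\sigma^2$.

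Put $\tau=b\,m^{-3/2}\sqrt{\tfrac12\log(4/a_m)}$. By (H) with $a=a_m/2$, both parts of $S$ are at most $2\sigma\tau$ in absolute value, with probability at least $1-a_m$. Then $|S|\le3\sigma\tau$, and
$$2d+d^2\le(6+3\sigma)\tau\le(6+2b)\tau=\delta_m=2\varepsilon_m+\varepsilon_m^2 .$$
Hence $d\le\varepsilon_m$. ∎

## B Proofs for Section 4

*Proof of Proposition 2.* Conditionally on the nodes $\pi_j$, each $\hat\Phi(\hat\eta_k;\pi_j)$ is an average of $n$ independent variables in $[0,W]$ with mean $\Phi(\hat\eta_k;\pi_j)$. By (H) and a union bound, all $Km$ averages are within $\delta_n$ of their means, with probability at least $1-a_n$. By linearity, the same then holds with any mixture $\hat\eta_\alpha$ in place of $\hat\eta_k$. Intersect this event with that of Lemma 1.

Let $f=\Phi(\hat\eta_\alpha;\cdot)-t$. By the triangle inequality in $L^2(\hat\Pi)$ and Proposition 1, $\sqrt{\hat{\mathcal C}(\hat\eta_\alpha)}$ is within $\delta_n$ of $\|f\|_{L^2(\hat\Pi)}=|f(\hat\zeta)|$. The slope of $f$ lies in $[-1,1]$, so $|f(\hat\zeta)|$ is within $\varepsilon_m$ of $|f(\zeta)|=\sqrt{\mathcal C(\hat\eta_\alpha)}$. This is the first inequality.

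For the second, let $u=\hat\eta_\alpha-\eta_\alpha$, so that $\mathbb E|u(X)|\le\rho_N$. Splitting $u$ into its positive and negative parts gives $|\phi_u|\le\phi_{|u|}$. Therefore $|\Phi(\hat\eta_\alpha;\pi)-\Phi(\eta_\alpha;\pi)|\le WB\rho_N=\delta_N$ on $I$, and the triangle inequality in $L^2(\Pi)$ concludes. ∎

*Proof of Theorem 1.* We work on the event (2).

*Statements 1–3.* Let $\alpha$ be feasible for (SOCP) and $f=\Phi(\hat\eta_\alpha;\cdot)-t$. By (2),
$$|f(\zeta)|=\sqrt{\mathcal C(\hat\eta_\alpha)}\le r .$$
Statement 1 is trivial if $\sqrt\delta+\delta_n>1$, and otherwise follows from (1) with $x=\sqrt\delta+\delta_n$. Statements 2 and 3 follow from the identities
$$\sigma\,\mathcal U(\hat\eta_\alpha)=|\operatorname{Im}f(\zeta)|,\qquad f(\pi')=\operatorname{Re}f(\zeta)+\frac{\pi'-\mu}{\sigma}\operatorname{Im}f(\zeta).$$

*Statement 4.* Put $\kappa=\delta_n+\delta_N$ and $\Gamma=2\sqrt\delta\,\kappa+\delta_m$. Let $\beta=(1-\lambda)\alpha^\star+\lambda\alpha^0$, where $\lambda=\min\{1,\Gamma/(\delta-\mathcal C_0)\}$. By convexity of $\alpha\mapsto\mathcal C(\eta_\alpha)$ and by (3),
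$$\mathcal C(\eta_\beta)\le\delta-\lambda(\delta-\mathcal C_0)=\max\{\mathcal C_0,\ \delta-\Gamma\}\le(\sqrt\delta-\kappa)^2-\delta_m .$$
Since $\kappa\le\sqrt\delta$, inequalities (2) and (1) give $\sqrt{\hat{\mathcal C}(\hat\eta_\beta)}\le\sqrt{\mathcal C(\eta_\beta)}+\varepsilon_m+\kappa\le\sqrt\delta$. So $\beta$ is feasible for (SOCP).

By (H) and a union bound, outside an event of probability at most $a_R$, we have $|\hat R(\alpha)-\overline R(\hat\eta_\alpha)|\le\delta_R$ at the $K$ vertices of $\Delta_K$, and hence on all of $\Delta_K$. Using $\hat R(\hat\alpha)\le\hat R(\beta)$ and then Assumption 2,
$$\overline R(\hat\eta_{\hat\alpha})\le\overline R(\hat\eta_\beta)+2\delta_R\le\overline R(\eta_\beta)+L\rho_N+2\delta_R .$$
Finally, $C\ge0$ by optimality of $\alpha^\star$, so $\overline R(\eta_\beta)-\overline R(\eta_{\alpha^\star})=\lambda(\delta-\mathcal C_0)\,C\le C\,\Gamma$. ∎

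## C Discussion of the sample-size condition

**A bound for all sample sizes.** Without (3), the inequality in statement 4 still holds with $C$ replaced by $1/(\delta-\mathcal C_0)$, with the same probability, for any solution of (SOCP). If $\Gamma\ge\delta-\mathcal C_0$, its right-hand side is at least $1$ and there is nothing to prove. Otherwise $\kappa<\sqrt\delta$ and $\mathcal C_0+\delta_m<\delta-2\sqrt\delta\,\kappa\le(\sqrt\delta-\kappa)^2$. Then (3) holds, and Theorem 1 applies with $C\le1/(\delta-\mathcal C_0)$.

**The explicit constant needs more than the weaker condition.** Consider demographic parity with the squared loss, $X$ constant, $\underline\pi=1/4$, and $Y=G$ Bernoulli with parameter $p=10^{-6}$. Take $\hat\eta_1=\eta_1\equiv1/4$ and $\hat\eta_2=\eta_2\equiv3/4$. These are the Bayes predictors at the proportions $1/4$ and $3/4$, and $\rho_N=0$. Let $t=1$, $\sqrt\delta=3/4+1/n$ and $a_n=a_m=a_R=0.01$.

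We may take $\alpha^0=\alpha^\star=(1,0)$, so that $C=0$. For large $n=m$, the weaker condition $\sqrt{\delta_m}+\delta_n+\delta_N<\sqrt\delta$ holds. Statement 4 would then bound the excess risk by $2\delta_R<4/\sqrt n$, with probability at least $0.97$.

A mixture is a constant $c\in[1/4,3/4]$, and its excess linearized risk is $(1-2p)(c-1/4)$. If $\hat p$ is the sample frequency of $G=1$, then
$$\hat\Phi(c;\pi)=c\Big(1+\frac{(\hat p-p)(\pi-p)}{p(1-p)}\Big).$$
In particular, $c=3/4$ is feasible with probability tending to one. By the central limit theorem, the event $\hat p\le p-\sqrt{p/n}$ has limiting probability above $0.15$. On this event, $\hat\Phi(c;\pi)\le c-60/\sqrt n$ throughout $I$, so feasibility forces $c-1/4\ge60/\sqrt n-1/n$. For large $n$, the excess risk therefore exceeds $50/\sqrt n$ with probability above $0.1$, and the bound fails.
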